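# EVIDENCE GROWTH IN Q-FUNCTION SPACE FROM ONE EXPONENTIAL MOMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner that certifies a policy by testing candidate Q-functions can stop only when every competing candidate has been refuted. The algorithm TQS (Anonymous, 2026) samples one competitor per round and rewards an explorer for exposing its Bellman residual. Its main guarantee is that evidence against the hardest competitor grows at a max–min rate $\Gamma^\star$. We give a short, elementary proof of this theorem, with the same algorithm, failure probability and order of remainder. A single exponential moment turns collected reward into evidence, and visit counts supply all the estimates it needs. The proof uses no covering argument, self-normalized inequality or eigenvalue bound. We then deduce the contraction and sample-complexity theorems, and prove the regret bound for the concrete explorer, which was previously sketched.

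## 1 INTRODUCTION

We consider the problem of identifying the optimal policy of a discounted linear Markov decision process (MDP) from one trajectory. Anonymous (2026), which we call *the TQS paper*, treats it as a test between Q-functions. Each candidate receives a score built from its Bellman residuals. A recommendation is accepted once all its *alternatives*, the candidates that contradict it, have large scores. In each round TQS draws a *challenger* among the alternatives and pays an online learner the challenger's squared fitted residual. The main theorem says that the smallest score of an alternative is at least $t\Gamma^\star-o(t)$.

Half of the proof is quick: once the estimates are accurate, a learner with small regret collects reward at rate $\Gamma^\star$. The work lies in showing that this reward bounds the score of *every* alternative from below. The original argument does so through a regret bound for the challenger, passing between fitted and true losses and between sampled and averaged ones.

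We compare reward and score directly. We exponentiate the collected reward minus the score of $\theta$, and integrate over both the prior and the run of the algorithm. Under this weighting, $\theta$ has exactly the law of the challenger. The reward paid by one and the score gained by the other therefore offset each other in expectation, and Markov's inequality completes the comparison.

Our contributions are threefold. First, we prove evidence growth by this route (Appendices A and B), with the replacements listed below. Second, we derive the contraction and stopping guarantees from the same estimates (Appendix C). Third, we verify the theorem's regret hypothesis for the explorer proposed in the TQS paper (Appendix D). We use no result of that paper.

| Step | TQS paper | This paper |
|---|---|---|
| Estimation | Self-normalized bounds on a net of parameters (Propositions 6, 7) | Hoeffding's inequality for finitely many scalar sums (Lemma 5) |
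| Coverage | Compactness of stationary laws, an auxiliary control problem, two martingale bounds, eigenvalues (Proposition 9) | One binomial tail (Lemma 6) |
| Reward to evidence | Sherman–Morrison expansion, log-partition potential, two martingale bounds (Lemmas 12, 13; Propositions 15, 16) | One induction (Proposition 8) |

### 1.1 Related work

**Policy identification with sampled challengers.** Sampling a challenger goes back to Russo (2016), and Degenne et al. (2020) develop the two-player view for linear bandits. The analyses closest to that of TQS are those of Li et al. (2024) for linear bandits and Kone & Jamieson (2026) for episodic MDPs. Both treat the challenger as an exponential-weights learner with its own regret bound. We keep the two-player structure common to these works. Al Marjani et al. (2021) study forced exploration in finite MDPs.

**Exponential moments.** Our induction adapts known ideas. Prior mixtures of exponentiated regrets appear in Chernov et al. (2010). Audibert (2009) analyzes a randomized predictor by comparing two draws inside an exponential moment, and Grünwald et al. (2023) give a calculus for such bounds. We handle the decreasing learning rate by concavity of a power, as do Chernov & Zhdanov (2010), Kone & Jamieson (2026) and the TQS paper. Evaluating a new objective at the previous optimizer is familiar from follow-the-leader arguments (Kalai & Vempala, 2005). Lemma 9 uses the shrinking argument of Blum & Kalai (1999), a version of which is also in the TQS paper.

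**Online learning in MDPs.** Running exponential weights at each state is due to Even-Dar et al. (2009), and the concrete explorer is a variant of Politex (Abbasi-Yadkori et al., 2019). Appendix D follows the outline sketched in the TQS paper, with our estimates in place of its covering argument.

## 2 Formal setting

The state and action spaces $\mathcal S,\mathcal A$ are finite. This is the setting in which the TQS paper proves the theorem (see its Appendices A.1 and B.1). In round $t$ the learner plays a pair $z_t=(s_t,a_t)$ and observes $(R_t,s_{t+1})$, drawn from a fixed kernel at $z_t$. The mean reward is $r$, the transition kernel is $P$, the discount is $\gamma\in[0,1)$, and $|R_t|\le R_{\max}$. Put $\sigma_\star=R_{\max}/(1-\gamma)$.

**Linear MDP.** For known features $\phi(z)\in\mathbb R^d$, we have $r(z)=\phi(z)^\top w$ and $P(s\mid z)=\phi(z)^\top\mu(s)$. The candidates are $Q_\theta=\phi^\top\theta$, with $V_\theta(s)=\max_aQ_\theta(s,a)$. The parameter set $\Theta$ is compact and convex, has nonempty interior, and contains a point $\theta^\star$ with $Q_{\theta^\star}=Q^\star$. The prior $\Pi_0$ has a continuous positive density on $\Theta$. The Bellman residual of $\theta$ is
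$$
e_\theta=r+\gamma PV_\theta-Q_\theta=\phi^\top b(\theta),\qquad b(\theta)=w+\gamma\sum_sV_\theta(s)\mu(s)-\theta .
$$
The map $b$ is bounded and Lipschitz on $\Theta$, and $e_{\theta^\star}=0$.

**Further notation.** For a deterministic policy $\pi$, let $\mathrm{Alt}(\pi)$ be the set of $\theta\in\Theta$ such that $\pi$ is not greedy for $Q_\theta$. Let $\Omega(P)$ be the set of probability vectors $\omega$ on $\mathcal S\times\mathcal A$ with $\sum_a\omega(s,a)=\sum_z\omega(z)P(s\mid z)$ for all $s$. We write $\langle\omega,u\rangle=\sum_z\omega(z)u(z)$ and $\|v\|_\Lambda^2=v^\top\Lambda v$. The $\sigma$-field $\mathcal F_t$ records everything that precedes the draw of $a_t$, and $\mathcal G_t=\mathcal F_t\vee\sigma(a_t)$.

## 3 Testing with sampled challengers

### 3.1 The score

Fix $\lambda>0$, and put $x_i=\phi(z_i)$ and $\Lambda_t=\lambda I+\sum_{i<t}x_ix_i^\top$. The observed residuals, their ridge fit and the score are
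$$
Y_i(\theta)=R_i+\gamma V_\theta(s_{i+1})-Q_\theta(z_i),\qquad
\hat b_t(\theta)=\Lambda_t^{-1}\sum_{i<t}x_iY_i(\theta),
$$
$$
\hat e_{t,\theta}=\phi^\top\hat b_t(\theta),\qquad
S_t(\theta)=\frac{\|\hat b_t(\theta)\|_{\Lambda_t}^2}{2\sigma_\star^2}.
$$
For each $\theta$ we have $\mathbb E[Y_t(\theta)\mid\mathcal G_t]=e_\theta(z_t)$.

### 3.2 The algorithm

Round $t$ of TQS has three steps.

1. A *leader* supplies an $\mathcal F_t$-measurable deterministic policy $\hat\pi_t$, and an *explorer* draws $a_t$.
2. The challenger $\tilde\theta_t$ is drawn, independently of $a_t$ given $\mathcal F_t$, from
$$q_t(d\theta)\propto\mathbf 1\{\theta\in\mathrm{Alt}(\hat\pi_t)\}\,e^{-\eta_tS_t(\theta)}\,\Pi_0(d\theta).$$
3. The transition is observed, and the explorer receives the reward function
$$g_t=\min\{\hat e_{t,\tilde\theta_t}^{\,2},M^2\}/(2\sigma_\star^2).$$

The clipping level $M$ is any element of $[\sup_\theta\|e_\theta\|_\infty,\infty]$. This covers both the clipped and the unclipped rewards of the TQS paper. The evidence for the recommendation is
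$$\mathsf T(t)=\inf_{\theta\in\mathrm{Alt}(\hat\pi_t)}S_t(\theta).$$

## 4 Theory

**Assumption 1 (Instance).** *The state chain is irreducible under each stationary policy. The optimal policy $\pi^\star$ is unique, and $\mathcal B=\mathrm{Alt}(\pi^\star)$ is nonempty.*

If $\mathcal B$ is empty there is nothing to test. The next two assumptions collect the conditions on the algorithm's components that the TQS paper imposes in its Appendices A.3, A.4, B.3 and B.4.

**Assumption 2 (Schedules and leader).**

(a) *The sequence $\eta_t>0$ is deterministic and nonincreasing, with $\eta_t\to0$ and $t\eta_t/\log t\to\infty$.*

(b) *For some $k\in(0,1)$, each action has probability at least $t^{-k}/|\mathcal A|$ given $\mathcal F_t$.*

(c) *The policy $\hat\pi_t$ is greedy for some $Q_{\hat\theta_t}$ with $\hat\theta_t\in\Theta$ and $S_t(\hat\theta_t)\le\min_\Theta S_t+o(t^{1-k})$, the tolerance being deterministic. In this case put $\nu=1/2$. Alternatively, the leader is any estimator for which, for some $\nu\in[1/2,1)$ and all large $T$,*
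$$\mathbb P(\hat\pi_t=\pi^\star\text{ for all }T^\nu\le t\le T)\ge1-(12T^2)^{-1}.$$

**Assumption 3 (Explorer).** *There is a deterministic $\mathrm{Reg}(T)=o(T)$ such that, for all large $T$, with probability at least $1-(2T^2)^{-1}$,*
$$\sup_{\omega\in\Omega(P)}\sum_{t<T}\big[\langle\omega,g_t\rangle-g_t(z_t)\big]\le\mathrm{Reg}(T).$$

The rate to be attained is
$$\Gamma^\star=\sup_{\omega\in\Omega(P)}\ \inf_{\theta\in\mathcal B}\frac{\langle\omega,e_\theta^2\rangle}{2\sigma_\star^2}.$$

**Theorem 1 (Evidence growth).** *Under Assumptions 1–3, TQS run without stopping satisfies*
$$\mathbb P\big(\mathsf T(T)\ge T\Gamma^\star-f(T)\big)\ge1-T^{-2}$$
*for all large $T$, where, for a constant $C$,*
$$f(T)=\mathrm{Reg}(T)+C\Big(T^\nu+T^{(1+k)/2}\sqrt{\log T}+\sum_{t\le T}\eta_t+\frac{\log T}{\eta_T}\Big)=o(T).$$
*Consequently $\liminf_T\mathsf T(T)/T\ge\Gamma^\star$ almost surely.*

This is Theorem 2 of the TQS paper, in the precise form given by its Theorem 17 and the remark that follows it. It includes $\eta_t=t^{-\kappa}$ for every $\kappa\in(0,1)$, with the order of remainder obtained there. A leader guarantee with $\nu<1/2$ implies the one with $\nu=1/2$, at no cost in the order of $f$.

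We do not need the features to span $\mathbb R^d$. Mixing is needed only to verify Assumption 3 for a particular explorer.

**Proposition 2 (A concrete explorer).** *Let Assumptions 1 and 2 hold. Suppose that, for some $\rho<1$, the state kernels satisfy $\|P_\pi^j(s,\cdot)-P_\pi^j(s',\cdot)\|_{\rm TV}\le C_{\rm mix}\rho^j$ for all stationary $\pi$ and all $s,s',j$. Then Replay Politex, recalled in Appendix D, satisfies Assumption 3 with*
$$\mathrm{Reg}(T)=O\Big(T^\nu+T^{(1+k)/2}\log^5T+T^{1-k}+\sum_{t\le T}\eta_t\Big).$$

The next two results are Theorems 3 and 4 of the TQS paper. Let $\Pi_t(d\theta)\propto e^{-S_t(\theta)}\Pi_0(d\theta)$ on $\Theta$.

**Theorem 3 (Gibbs contraction).** *Under Assumption 1, every nonanticipating sampling rule satisfies $\limsup_T-T^{-1}\log\Pi_T(\mathcal B)\le\Gamma^\star$ almost surely. For TQS under Assumptions 1–3, the limit exists and equals $\Gamma^\star$ almost surely.*

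For stopping, put $\beta_t(\delta)=\log(1/\delta)+\frac12\log(\det\Lambda_t/\lambda^d)$ and $\tau_\delta=\inf\{t:\mathsf T(t)>\beta_t(\delta)\}$.

**Theorem 4 (Correctness and sample complexity).** *Under Assumptions 1–3, $\mathbb E\tau_\delta<\infty$ and $\mathbb P(\hat\pi_{\tau_\delta}\ne\pi^\star)\le\delta$ for every $\delta\in(0,1)$. Moreover,*
$$\limsup_{\delta\downarrow0}\frac{\mathbb E\tau_\delta}{\log(1/\delta)}\le\frac1{\Gamma^\star}.$$

## 5 Discussion and Perspectives

The conversion of reward into evidence rests on two facts: the score is a maximum of cumulative gains, and the challenger is drawn from its Gibbs law. Neither involves the size of the state space.

Our estimation lemmas do use finiteness, and their constants depend on $|\mathcal S|$ and $|\mathcal A|$. Some auxiliary propositions of the TQS paper hold on general state spaces, and we do not reprove them in that generality. Nor do we treat its second, sampling-based stopping rule. Extending the short proof to continuous states is a natural next step.

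## AI use statement

This paper was written by an AI system. Its proofs have not been independently refereed or machine-checked.

## A Visit counts and estimation

### A.1 Conventions

Multiplying the rewards, $R_{\max}$, $\Theta$ and $M$ by a common factor leaves the scores, $g_t$ and $\Gamma^\star$ unchanged. We may therefore assume $2\sigma_\star^2=1$.

Fix a large horizon $T$. Positive constants $c,C$ may change from line to line. They never depend on $t$, $T$, $\theta$ or the history. Let $N_t(z)$ count the visits to $z$ before round $t$, and put
$$L_t(\theta)=\sum_zN_t(z)e_\theta(z)^2.$$

The proof of Theorem 1 uses three textbook bounds.

- *Hoeffding's lemma:* if $|D|\le B$, then $\mathbb Ee^{\eta D}\le e^{\eta\mathbb ED+\eta^2B^2/2}$.
- *Hoeffding's inequality:* a sum of $j$ independent such variables deviates from its mean by more than $u$ with probability at most $2e^{-u^2/(2jB^2)}$.
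- *Chernoff's bound:* a binomial variable with mean $m$ falls below $m/2$ with probability at most $e^{-m/8}$.

### A.2 Fitted residuals

Let $\mathcal C_T$ be the event that, for all $t\le T$, $z$ and $s$,
$$
\Big|\sum_{i<t:\,z_i=z}\big(R_i-r(z)\big)\Big|+\Big|\sum_{i<t:\,z_i=z}\big(\mathbf 1\{s_{i+1}=s\}-P(s\mid z)\big)\Big|\le C\sqrt{N_t(z)\log T}.\tag{1}
$$
We may generate an i.i.d. list of outcomes for each pair in advance and reveal one at each visit (Lattimore & Szepesvári, 2020, §4.6). Then (1) concerns $O(T)$ partial sums of these lists. For a suitable $C$, Hoeffding's inequality gives $\mathbb P(\mathcal C_T^c)=O(T^{-3})$ under any sampling rule.

**Lemma 5 (Estimation).** *On $\mathcal C_T$, for all $t\le T$, $\theta\in\Theta$ and $z$,*
$$
|\hat e_{t,\theta}(z)-e_\theta(z)|\le C\sqrt{\frac{\log T}{1+N_t(z)}},\qquad
\big|\sqrt{S_t(\theta)}-\sqrt{L_t(\theta)}\big|\le C\sqrt{\log T}.
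$$
*In particular, $S_t(\theta^\star)\le C\log T$ and $\sup_\Theta|S_T-L_T|\le C\sqrt{T\log T}$.*

*Proof.* For every $v\in\mathbb R^d$ we have $\|v\|_{\Lambda_t}^2=\lambda\|v\|_2^2+\sum_zN_t(z)(\phi(z)^\top v)^2$. Hence
$$
\|v\|_2\le C\|v\|_{\Lambda_t},\qquad|\phi(z)^\top v|\le\frac{C\|v\|_{\Lambda_t}}{\sqrt{1+N_t(z)}}.\tag{2}
$$
Put $\Xi(z)=\sum_{i<t:\,z_i=z}(Y_i(\theta)-e_\theta(z))$. This is a linear combination of the sums in (1), with bounded coefficients $1$ and $\gamma V_\theta(s)$. So $|\Xi(z)|\le C\sqrt{N_t(z)\log T}$ for all $\theta$ at once.

The error $v=\hat b_t(\theta)-b(\theta)$ satisfies $\Lambda_tv=\sum_z\Xi(z)\phi(z)-\lambda b(\theta)$. Multiplying by $v^\top$ and using (2) gives $\|v\|_{\Lambda_t}^2\le C\sqrt{\log T}\,\|v\|_{\Lambda_t}$. Thus $\|v\|_{\Lambda_t}\le C\sqrt{\log T}$.

The first claim now follows from (2). The second follows from the triangle inequality, since $\|\hat b_t(\theta)\|_{\Lambda_t}^2=S_t(\theta)$ and $\|b(\theta)\|_{\Lambda_t}^2=L_t(\theta)+O(1)$. For the last two, use $L_t(\theta^\star)=0$ and $L_T\le CT$. □

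### A.3 Coverage and the leader

**Lemma 6 (Coverage).** *Under Assumptions 1 and 2(b), with probability $1-O(T^{-3})$, we have $N_t(z)\ge ct^{1-k}$ for all $z$ and all $\sqrt T\le t\le T$.*

*Proof.* Let $p$ be the least positive entry of $P$. For any nonempty $U\subsetneq\mathcal S$, some state outside $U$ enters $U$ with probability at least $p$ under every action. Otherwise a deterministic policy would never leave $\mathcal S\setminus U$, contradicting irreducibility.

Fix $z=(s,a)$. Start from $U=\{s\}$ and add such states one at a time. This orders $\mathcal S$ so that every state other than $s$ moves to an earlier one with probability at least $p$, whatever the action.

Cut the rounds before $t$ into blocks of length $|\mathcal S|$. Given the past, a block reaches $s$ with probability at least $p^{|\mathcal S|}$. On first arrival it plays $a$ with probability at least $t^{-k}/|\mathcal A|$. Hence $N_t(z)$ stochastically dominates a binomial variable with mean at least $ct^{1-k}\ge cT^{(1-k)/2}$. Apply Chernoff's bound and a union bound over $t$ and $z$. □

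Let $\Delta>0$ be the least value of $Q^\star(s,\pi^\star(s))-Q^\star(s,a)$ over $s$ and $a\ne\pi^\star(s)$. Call $\theta$ *misleading* if $Q_\theta$ has a greedy policy other than $\pi^\star$. Every $\theta\in\mathcal B$ is misleading, and a misleading $\theta$ has $\|Q_\theta-Q^\star\|_\infty\ge\Delta/2$. The Bellman operator is a $\gamma$-contraction, so $\|Q_\theta-Q^\star\|_\infty\le\|e_\theta\|_\infty+\gamma\|Q_\theta-Q^\star\|_\infty$. Therefore
$$
\|e_\theta\|_\infty\ge(1-\gamma)\Delta/2\qquad\text{for every misleading }\theta.\tag{3}
$$

Put $\epsilon_t=C_0\sqrt{t^{k-1}\log T}$ for a large constant $C_0$. For large $T$, we have $\epsilon_t\le1$ whenever $t\ge\sqrt T$, and $\sum_{t\le T}\epsilon_t\le CT^{(1+k)/2}\sqrt{\log T}$. Call round $t$ *regular* if
$$\hat\pi_t=\pi^\star\qquad\text{and}\qquad\sup_\theta\|\hat e_{t,\theta}-e_\theta\|_\infty\le\epsilon_t.$$
This event belongs to $\mathcal F_t$. Let $n$ be the least power of two with $n\ge T^\nu$. (The rounding matters only in Appendix D.)

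**Lemma 7 (Regular rounds).** *Under Assumptions 1 and 2, there is an event $\mathcal E_T\subseteq\mathcal C_T$ with $\mathbb P(\mathcal E_T^c)\le(12T^2)^{-1}+O(T^{-3})$ on which the rounds $n,\dots,T$ are regular and*
$$
\|g_t-e_{\tilde\theta_t}^2\|_\infty\le C\epsilon_t\quad(n\le t\le T),\qquad
\sum_{t<n}\|g_t\|_\infty\le C\big(n+\sqrt T\log T\big).\tag{4}
$$

*Proof.* Intersect $\mathcal C_T$ with the event of Lemma 6. Lemma 5 bounds the residual error by $\epsilon_t$ for $t\ge\sqrt T$, and by $C\sqrt{\log T}$ before that time. Clipping cannot increase the distance to $e_\theta^2$, so (4) follows.

It remains to show that $\hat\pi_t=\pi^\star$. For the second kind of leader in Assumption 2(c), intersect with the event given there. For the first kind, let $t\ge\sqrt T$. By (3) and Lemma 6, every misleading $\theta$ has $L_t(\theta)\ge ct^{1-k}$, and hence $S_t(\theta)\ge ct^{1-k}/2$ by Lemma 5. On the other hand,
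$$S_t(\hat\theta_t)\le S_t(\theta^\star)+o(t^{1-k})\le C\log T+o(t^{1-k}).$$
For large $T$, then, $\hat\theta_t$ is not misleading. □

## B Accumulation of evidence

### B.1 One exponential moment

Completing the square gives
$$S_t(\theta)=\max_{v\in\mathbb R^d}\Big\{\sum_{i<t}\big[2Y_i(\theta)\,x_i^\top v-(x_i^\top v)^2\big]-\lambda\|v\|_2^2\Big\},$$
with maximizer $\hat b_t(\theta)$. Write $p_t(\theta)=\hat e_{t,\theta}(z_t)$. Then
$$
2p_t(\theta)Y_t(\theta)-p_t(\theta)^2\ \le\ S_{t+1}(\theta)-S_t(\theta)\ \le\ Y_t(\theta)^2.\tag{5}
$$
For the lower bound, take $v=\hat b_t(\theta)$ at time $t+1$. The upper bound holds because the new summand never exceeds $Y_t(\theta)^2$.

Let $B=1+R_{\max}+2\sup_\theta\|Q_\theta\|_\infty$. It bounds $|Y_t|$ always, and $|p_t|$ in regular rounds $t\ge n$. Put $K=8B^4$ and, for $n\le t\le T$,
$$
X_t(\theta)=\sum_{i=n}^{t-1}\big[g_i(z_i)-K(\epsilon_i+\eta_i)\big]-S_t(\theta),\qquad
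W_t=\int_{\mathcal B}e^{\eta_tX_t}\,d\Pi_0 .
$$
Let $I_t$ be the indicator that rounds $n,\dots,t-1$ are all regular.

**Proposition 8 (Reward is evidence).** *For $n\le t\le T$, we have $\mathbb E[I_tW_t]\le1$.*

*Proof.* The case $t=n$ holds because $X_n\le0$. Assume the claim for some $t<T$. Condition on $\mathcal G_t$, which determines $I_{t+1}$, $X_t$ and $p_t$, and suppose that $I_{t+1}=1$.

The sum in $X_t$ does not depend on $\theta$, and $\mathrm{Alt}(\hat\pi_t)=\mathcal B$. Hence
$$\mathbf 1_{\mathcal B}\,e^{\eta_tX_t}\,d\Pi_0=W_t\,dq_t .$$
Let $\vartheta$ be a second draw from $q_t$, conditionally independent of the challenger and the transition. By (5) and $g_t(z_t)\le p_t(\tilde\theta_t)^2$,
$$
\mathbb E\Big[\int_{\mathcal B}e^{\eta_tX_{t+1}}d\Pi_0\,\Big|\,\mathcal G_t\Big]\le W_t\,e^{-\eta_tK(\epsilon_t+\eta_t)}\,\mathbb E[e^{\eta_tD}\mid\mathcal G_t],\tag{6}
$$
where
$$D=p_t(\tilde\theta_t)^2+p_t(\vartheta)^2-2p_t(\vartheta)Y_t(\vartheta).$$
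Since $\tilde\theta_t$ and $\vartheta$ have the same conditional law,
$$\mathbb E[D\mid\mathcal G_t]=2\int p_t(\theta)\big(p_t(\theta)-e_\theta(z_t)\big)\,q_t(d\theta)\le2B\epsilon_t .$$
Also $|D|\le4B^2$. By Hoeffding's lemma, the right side of (6) is at most $W_t$. As $I_{t+1}\le I_t$, we obtain
$$\mathbb E\Big[I_{t+1}\int_{\mathcal B}e^{\eta_tX_{t+1}}d\Pi_0\Big]\le1.$$

Finally, $\alpha=\eta_{t+1}/\eta_t$ lies in $(0,1]$, so $u^\alpha\le\alpha u+1-\alpha$ for $u\ge0$. Applying this to $u=e^{\eta_tX_{t+1}}$ gives $\mathbb E[I_{t+1}W_{t+1}]\le1$. □

### B.2 From the integral to the minimum

**Lemma 9 (Laplace bound).** *On $\mathcal C_T$, for $\mathcal K\in\{\mathcal B,\Theta\}$ and every $\eta>0$,*
$$
0\le-\frac1\eta\log\int_{\mathcal K}e^{-\eta S_T}d\Pi_0-\inf_{\mathcal K}S_T\le C\sqrt{T\log T}+\frac{C\log T}{\eta}.
$$

*Proof.* The left inequality holds because $\Pi_0(\mathcal K)\le1$.

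For the right one, note that $\mathcal B$ is the union of the finitely many sets $\{\theta\in\Theta:Q_\theta(s,a)>Q_\theta(s,\pi^\star(s))\}$. So in both cases $\mathcal K$ is a finite union of nonempty convex sets that are relatively open in $\Theta$. Each has positive volume, because $\Theta$ is the closure of its interior.

Take $\theta\in\mathcal K$ and one such set $U$ containing it. The shrunken copy $(1-T^{-1})\theta+T^{-1}U$ lies in $U$ and has prior mass at least $cT^{-d}$. On this copy $L_T\le L_T(\theta)+C$, since $L_T$ is $CT$-Lipschitz. Lemma 5 then gives $S_T\le S_T(\theta)+C\sqrt{T\log T}$ there. Restrict the integral to the copy and take the infimum over $\theta$. □

### B.3 Evidence growth

*Proof of Theorem 1.* By Proposition 8 and Markov's inequality, $I_TW_T\le T^3$ with probability at least $1-T^{-3}$. Intersect this event with $\mathcal E_T$ and the event of Assumption 3. The total failure probability is at most $\frac7{12}T^{-2}+O(T^{-3})$, which is below $T^{-2}$ for large $T$.

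On the intersection, $I_T=1$ and $\mathsf T(T)=\inf_{\mathcal B}S_T$. Taking logarithms in $W_T\le T^3$ and applying Lemma 9 gives
$$
\mathsf T(T)\ge\sum_{t=n}^{T-1}g_t(z_t)-K\sum_{t\le T}(\epsilon_t+\eta_t)-C\sqrt{T\log T}-\frac{C\log T}{\eta_T}.\tag{7}
$$

For $n\le t<T$ the challenger lies in $\mathcal B$. Assumption 3, the bounds (4) and $g_t\ge0$ therefore give, for every $\omega\in\Omega(P)$,
$$
\sum_{t=n}^{T-1}g_t(z_t)\ge(T-n)\inf_{\theta\in\mathcal B}\langle\omega,e_\theta^2\rangle-\mathrm{Reg}(T)-C\Big(\sum_{t\le T}\epsilon_t+n+\sqrt T\log T\Big).
$$
Take the supremum over $\omega$ and substitute into (7). Since $n\le2T^\nu$, this yields the stated $f$, which is $o(T)$ by Assumptions 2 and 3. The almost-sure claim follows from the Borel–Cantelli lemma. □

## C Contraction and stopping

### C.1 Gibbs contraction

*Proof of Theorem 3.* Under any sampling rule, $\mathcal C_T$ holds for all large $T$ almost surely. Apply Lemma 9 with $\eta=1$ to both $\mathcal B$ and $\Theta$. Since $0\le\inf_\Theta S_T\le C\log T$, Lemma 5 gives
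$$
-\log\Pi_T(\mathcal B)=\inf_{\mathcal B}S_T+o(T)=T\,F(N_T/T)+o(T),\qquad F(\omega)=\inf_{\theta\in\mathcal B}\langle\omega,e_\theta^2\rangle.\tag{8}
$$
Summing the transition terms of (1) over $z$ shows that
$$\sum_aN_T(s,a)-\sum_zN_T(z)P(s\mid z)=O(\sqrt{T\log T}).$$
Thus every limit point of $N_T/T$ lies in $\Omega(P)$. The function $F$ is Lipschitz, so $\limsup_TF(N_T/T)\le\Gamma^\star$, which proves the upper bound.

For TQS, $\mathcal E_T$ also holds for all large $T$ almost surely, and then $\inf_{\mathcal B}S_T=\mathsf T(T)$. Theorem 1 and (8) give the matching lower bound. □

### C.2 Stopping

The threshold $\beta_t$ comes from Theorem 1 of Abbasi-Yadkori et al. (2011), which we use only here. Let $x_i$ be $\mathcal G_i$-measurable, and let $y_i$ be $\mathcal G_{i+1}$-measurable with $\mathbb E[e^{uy_i}\mid\mathcal G_i]\le e^{u^2\sigma^2/2}$ for all real $u$. That theorem states that, with probability at least $1-\delta$,
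$$\Big\|\sum_{i<t}x_iy_i\Big\|_{\Lambda_t^{-1}}^2\le2\sigma^2\beta_t(\delta)\qquad\text{for all }t.$$

*Proof of Theorem 4.* Given $\mathcal G_i$, the variable $Y_i(\theta^\star)$ is the centered version of $R_i+\gamma V_{\theta^\star}(s_{i+1})$, whose absolute value is at most $\sigma_\star$. By Hoeffding's lemma and the bound just quoted, with probability at least $1-\delta$ we have $S_t(\theta^\star)\le\beta_t(\delta)$ for all $t$. If $\hat\pi_t\ne\pi^\star$, then $\theta^\star\in\mathrm{Alt}(\hat\pi_t)$. So on this event the test never accepts a wrong policy.

The stationary allocation of the uniform policy has full support, so (3) gives $\Gamma^\star>0$. Fix $u\in(0,\Gamma^\star)$. We have $\beta_t(\delta)\le\log(1/\delta)+C\log(1+t)$ and $f(t)=o(t)$. Theorem 1 therefore provides $t_u$, independent of $\delta$, such that
$$\mathbb P(\tau_\delta>t)\le t^{-2}\qquad\text{for }t\ge\max\{t_u,\ u^{-1}\log(1/\delta)\}.$$
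Summing over $t$ gives $\mathbb E\tau_\delta\le t_u+u^{-1}\log(1/\delta)+3$. Divide by $\log(1/\delta)$, let $\delta\downarrow0$, and then let $u\uparrow\Gamma^\star$. □

## D Regret of the concrete explorer

This appendix is not needed for Theorem 1. It shows that Assumption 3 holds for Algorithm 2 of the TQS paper.

### D.1 Replay Politex

In the epoch $2^m\le t<2^{m+1}$, put $\alpha_m=2^{-m/2}$ and $H=\lceil\log^2(2+2^m)\rceil$. The explorer draws $a_t$ from $(1-t^{-k})\pi_t(\cdot\mid s_t)+t^{-k}\,\mathrm{Unif}(\mathcal A)$, where
$$\pi_t(a\mid s)\propto\exp\Big(\alpha_m\sum_{i=2^m}^{t-1}\hat G_i(s,a)\Big).$$

The critic $\hat G_t$ is computed at the end of round $t$ from the ridge operator $\hat PV=\phi^\top\Lambda_{t+1}^{-1}\sum_{i\le t}x_iV(s_{i+1})$ and a bound $B_t\ge\|g_t\|_\infty$. Starting from $U^{(0)}=0$, set
$$
G^{(j)}=g_t+\hat PU^{(j-1)},\qquad
U^{(j)}(s)=\operatorname{clip}_{[0,jB_t]}\sum_a\pi_t(a\mid s)G^{(j)}(s,a),
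$$
and let $\hat G_t=G^{(H)}$.

### D.2 Proof of Proposition 2

Fix a state $s_0$. For a policy $\pi$ and a reward function $u$, consider the Poisson equation
$$
J+h(s)=\sum_a\pi(a\mid s)(u+Ph)(s,a),\qquad h(s_0)=0.\tag{9}
$$
This is a square linear system in $(J,h)$. If $u=0$, averaging under the stationary law gives $J=0$, and irreducibility then gives $h=0$. Its matrix is thus invertible, and it is affine in $\pi$. By compactness of the set of policies, the inverse is bounded and Lipschitz in $\pi$.

Put $\ell_t=e_{\tilde\theta_t}^2$, and let $(J_t,h_t)$ solve (9) for $(\pi_t,\ell_t)$. By (4), it suffices to bound
$$\sum_{t=n}^{T-1}\big[\langle\omega,\ell_t\rangle-J_t\big]+\sum_{t=n}^{T-1}\big[J_t-\ell_t(z_t)\big]$$
uniformly in $\omega\in\Omega(P)$. All pathwise estimates below are on $\mathcal E_T$, for $n\le t<T$.

**The critic.** The proof of Lemma 5 applies with $V(s_{i+1})$, $PV$ and $\sum_sV(s)\mu(s)$ in place of $Y_i(\theta)$, $e_\theta$ and $b(\theta)$. Together with Lemma 6, it gives $\|\hat PV-PV\|_\infty\le C\epsilon_t\|V\|_\infty$ for all $V$.

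Let $D_j$ be the sup-norm distance from $G^{(j)}$ to the exact $j$-step action value of $(\pi_t,g_t)$. The exact state values lie in $[0,jB_t]$, so clipping cannot increase the error. They are also at most $Cj$, by (4). Hence
$$D_1=0,\qquad D_{j+1}\le(1+C\epsilon_t)D_j+Cj\epsilon_t.$$
Since $H\epsilon_t\le1$ for large $T$, we get $D_H\le CH^2\epsilon_t$. Replacing $g_t$ by $\ell_t$ changes the exact value by at most $CH\epsilon_t$.

By (9), the $H$-step action value of $(\pi_t,\ell_t)$ is $\ell_t+P\big[(H-1)J_t+h_t-P_{\pi_t}^{H-1}h_t\big]$. Mixing makes the last term constant up to $O(\rho^{H-1})=O(1/T)$. So, for some scalar $c_t$,
$$
\hat G_t=\ell_t+Ph_t+c_t+O(\epsilon_t\log^4T).\tag{10}
$$
In particular, $\max\hat G_t-\min\hat G_t\le C$.

**The first sum.** Exponential weights with step $\alpha$, run from the uniform law on $N$ gain vectors each of range at most $C$, has regret at most $\alpha^{-1}\log|\mathcal A|+\alpha NC^2/8$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). Apply this at each state and in each epoch, recalling that $n$ starts an epoch. By (9) and (10), for every $(s,a)$,
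$$
\sum_{t=n}^{T-1}\big[\ell_t(s,a)+Ph_t(s,a)-h_t(s)-J_t\big]\le C\sqrt T+C\log^4T\sum_{t\le T}\epsilon_t .
$$
Averaging under $\omega\in\Omega(P)$ cancels $Ph_t-h_t$. The first sum is therefore at most $CT^{(1+k)/2}\log^5T$.

**The second sum.** Put $\bar\ell_t=\int e_\theta^2\,q_t(d\theta)$, and let $(\bar J_t,\bar h_t)$ solve (9) for $(\pi_t,\bar\ell_t)$. These quantities are $\mathcal F_t$-measurable, and $\mathbb E[J_t\mid\mathcal F_t]=\bar J_t$ by linearity. The variables
$$\xi_t=J_t-\ell_t(z_t)+\bar h_t(s_t)-\bar h_t(s_{t+1})$$
are bounded by a constant on every history.

Given $\mathcal F_t$, the action is independent of the challenger, and its law is within $t^{-k}$ of $\pi_t(\cdot\mid s_t)$ in total variation. So (9) gives $|\mathbb E[\xi_t\mid\mathcal F_t]|\le Ct^{-k}$. By Azuma's inequality, the martingale form of Hoeffding's, $\sum_{t=n}^{T-1}\xi_t\le C(T^{1-k}+\sqrt{T\log T})$ with probability at least $1-T^{-3}$. Telescoping then gives
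$$
\sum_{t=n}^{T-1}\big[J_t-\ell_t(z_t)\big]\le C\big(T^{1-k}+\sqrt{T\log T}\big)+\sum_{t=n}^{T-1}\|\bar h_{t+1}-\bar h_t\|_\infty .
$$
The Lipschitz property of (9) bounds each term of the last sum by
$$C\Big(\max_s\|\pi_{t+1}(\cdot\mid s)-\pi_t(\cdot\mid s)\|_{\rm TV}+\|q_{t+1}-q_t\|_{\rm TV}\Big).$$

If the exponent of a Gibbs law changes by at most $x$, up to an additive constant, the density ratio is at least $e^{-2x}$. The law then moves by at most $2x$ in total variation. By (10), the policies therefore move by $O(\alpha_m)$ per round within an epoch. Including the $O(\log T)$ resets, they contribute $O(\sqrt T)$.

The laws $q_t$ and $q_{t+1}$ are both Gibbs laws on $\mathcal B$. By (5), $|S_{t+1}-S_t|\le C$ and $S_t\le Ct$, so
$$\|q_{t+1}-q_t\|_{\rm TV}\le C\eta_t+Ct(\eta_t-\eta_{t+1}).$$
Summation by parts bounds the total of these terms by $C\sum_{t\le T}\eta_t$.

Adding the two sums and the errors in (4) gives the stated regret. The failure probability is at most $\mathbb P(\mathcal E_T^c)+T^{-3}$, which is below $(2T^2)^{-1}$ for large $T$. □
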